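# Three Neurons Simulate Turing Machines In Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider finite, synchronous, first-order networks of saturated-linear processors with rational weights. Siegelmann and Sontag showed that such nets simulate Turing Machines in linear time, and asked for a better bound on their size. We prove that $p+1$ processors simulate any machine with $p\ge 2$ stacks, with bounded delay per step, however large its control unit is. Three processors therefore suffice for every one-tape Turing Machine. This number is optimal: no net of two processors, even with real weights, simulates the two-sided shift with bounded delay. With the input and output lines of the original theorem, $2k+12$ processors simulate any $k$-tape machine in linear time, and 14 processors compute a universal partial recursive function.

## 1 INTRODUCTION

A *processor net* consists of finitely many processors, all updated at once. Each applies

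$$\sigma(x)=\min(1,\max(0,x))$$

to an affine combination of the current activations and the inputs. Siegelmann and Sontag [8] proved that nets with rational weights simulate multi-tape Turing Machines in linear time. For $k$ tapes and $s$ control states they use about $9^k s$ processors, and their universal net has 1058.

This paper shows that the control unit needs no processors of its own. It is enough to have one processor per stack and one more. For one tape, that is, two stacks, the bounds compare as follows.

| Construction | Processors | Time |
|---|---|---|
| Siegelmann and Sontag [8] | 1058 | linear |
| Siegelmann and Sontag [9] | 886 | linear |
| Indyk [4] | 25 | linear |
| Theorem 1 (input and output lines of [8]) | 14 | linear |
| Theorem 2 (data held in the state) | 3 | linear, bounded delay |

Theorem 3 shows that the last entry cannot be lowered. The small size has a price: the constant in the time bound depends on the machine and is very large, and so are the numerators and denominators of the weights.

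### 1.1 RELATED WORK

The closest result is that of Indyk [4]. To our knowledge, his 25 processors are the best published bound for linear-time simulation by first-order nets; see the survey [10]. Chung and Siegelmann [2] later gave a universal net of 40 neurons.

Smaller numbers have been obtained in other models. Siegelmann and Margenstern [7] use nine neurons of a high-order, "switch-affine" type. Moore [6] and Koiran, Cosnard and Garzon [5] simulate machines by piecewise affine maps of the plane, in which the number of pieces grows with the machine. Bournez, Cohen and Wurm [1] iterate ReLU networks of width 3 or 4, whose depth grows with the machine. Our three-processor net is a single map $\mathbf x\mapsto\sigma(\mathbf A\mathbf x+\mathbf c)$ with a $3\times3$ matrix.

The storage of a stack in the digits of an activation is taken from [6, 8], and our output stage uses the base-4 stack of [8]. Obstructions to simulation by one-dimensional maps, under restrictions on the encoding, appear in [5]. Simulation is defined through a decoding map in [3]. Our lower bound uses a definition of that kind, together with standard facts on entropy [11].

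### 1.2 CONSEQUENCES AND FUTURE WORK

There is a fixed net of three processors which simulates all one-tape machines in linear time. For this net it is undecidable whether the orbit of a given rational point enters a certain fixed half-space.

We do not know whether $p+1$ is the exact number of processors needed when $p>2$, and we have not tried to minimize the eleven processors spent on input and output. Our lower bound concerns step-by-step simulation with bounded delay. It does not settle whether reachability is decidable for two processors.

Section 2 states the main result. Section 3 restates it without inputs and puts machines in a normal form. Section 4 constructs the net, Section 5 proves the lower bound, and Section 6 treats the universal net.

## 2 STATEMENT OF RESULT

**Definition 2.1** A *net* with $N$ processors and binary input lines $D,V$ is a system

$$\mathbf x^+=\sigma(\mathbf A\mathbf x+\mathbf b_1D+\mathbf b_2V+\mathbf c),$$

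where $\mathbf A\in\mathbb Q^{N\times N}$, $\mathbf b_1,\mathbf b_2,\mathbf c\in\mathbb Q^N$, and $\sigma$ acts on each coordinate. It is *without inputs* if $\mathbf b_1=\mathbf b_2=0$. □

We keep the conventions of [8]. The net starts in the zero state. A binary word $\omega=a_1\cdots a_j$ is presented by setting $V(t)=1$ and $D(t)=a_{j-t+1}$ for $1\le t\le j$, and $V=D=0$ afterwards. Two processors $H,G$ are designated as outputs.

The net *computes* a partial function $\phi$, with response time $t_\omega$, if $H$ carries the bits of $\phi(\omega)$ at consecutive times starting from $t_\omega$, $G=1$ at these times, and $H=G=0$ at all other times. If $\phi(\omega)$ is undefined, both outputs must stay at zero.

**Theorem 1** *Suppose that a Turing Machine $\mathcal M$ with $k$ tapes computes $\phi:\{0,1\}^*\to\{0,1\}^*$ in time $T_{\mathcal M}(\omega)$. Then a net with $2k+12$ processors computes $\phi$ with response time $O(T_{\mathcal M}(\omega)+|\omega|+1)$.*

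The simulation itself takes place in $2k+1$ of these processors (Theorem 2 below).

Here is the plan of the proof. The stacks take turns at being *active*. The active stack is held as a number in a negative base, and the net strips one digit from it at every step. Each idle stack is held as a tiny perturbation of a counter, which adds up stripped digits minus a constant $\nu$.

When a counter becomes positive, one processor saturates. At that same step, the processor that normally holds the digit is in its linear range. The combined effect is to exchange the active stack with an idle one.

The exchange also multiplies the overshoot of the counter by a weight and places the product on top of the newly active stack. We choose the digits of this weight so that the product is a piece of program, which determines the following overshoots. In this way the stacks send messages to one another, and the whole transition table is stored in the weights.

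## 3 PRELIMINARIES

### 3.1 STACK MACHINES

A *$p$-stack machine* has a finite state set $Q$, a finite alphabet $\Gamma$, and $p$ stacks, each an infinite sequence over $\Gamma$. Finite contents are padded with blanks. In one step the machine removes the top symbol of every stack. Depending on these symbols and on its state, it then changes state and pushes a word of length at most two on each stack.

The machine thus defines a continuous map $\mathcal M$ on the compact space $\Omega=Q\times(\Gamma^{\mathbb N})^p$. Cutting each tape at the head turns a $k$-tape Turing Machine into a $2k$-stack machine.

### 3.2 A RESTATEMENT

**Definition 3.1** A net without inputs, with update map $\mathcal F$, *simulates $\mathcal M$ with bounded delay* if there are a compact set $\mathcal X\subseteq[0,1]^N$, a continuous function $\tau:\mathcal X\to\{1,2,\dots\}$, and a continuous surjection $\pi:\mathcal X\to\Omega$, such that $\mathcal G(\mathbf x):=\mathcal F^{\tau(\mathbf x)}(\mathbf x)$ maps $\mathcal X$ into itself and $\pi\circ\mathcal G=\mathcal M\circ\pi$. □

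The function $\tau$ is bounded, by compactness. The Cantor-set simulation of [8], extended to infinite stacks, is of this type with $\tau=4$.

For an integer $b\ge3$ and a finite or infinite binary word $w$, write

$$\operatorname{val}(w)=\sum_{t\ge1}w_t(-b)^{-t}.$$

This map is injective on infinite words.

**Theorem 2** *Every $p$-stack machine, $p\ge2$, is simulated with bounded delay by a net of $p+1$ processors. Moreover, the configuration $(q,\omega_1,\dots,\omega_p)$ is the image under $\pi$ of the state*

$$\mathbf x_q+\sum_{i=1}^p\operatorname{val}(\operatorname{code}(\omega_i))\,\mathbf v_i. \tag{1}$$

*Here $b$ is a fixed integer, $\mathbf x_q$ and $\mathbf v_i$ are fixed rational vectors, and* $\operatorname{code}$ *replaces each symbol by a fixed binary word.*

From now on $m=p-1$.

### 3.3 RELAY SYSTEMS

A *relay system* has $p$ registers, each holding an infinite list of integers. The registers take turns in cyclic order, and each emits one integer per turn.

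In its turn a register *hears* the sum $r$ of the last $m$ emissions. A fixed table assigns to $r$ a list $(s_1,\dots,s_j)$, possibly empty. The content $(a_1,a_2,\dots)$ of the register is replaced by

$$(s_1,\ \dots,\ s_j,\ a_1-s_1-\dots-s_j,\ a_2,\ \dots). \tag{2}$$

Then the first entry is removed and emitted. We regard the modified $a_1$ as the same entry as before.

Our tables are defined on numbers of the form

$$r=-\Lambda+\sum_{i=0}^{n-1}\beta_i\Lambda^i,\qquad \beta_i\in\{0,1\}. \tag{3}$$

Call $r$ *closed* if $\beta_0=1$. A turn in which the number heard is not closed is said to *burden* the entry $a_1$. Counting burdens will be needed to bound the delay.

**Lemma 3.2** *For every $p$-stack machine there is an $n$ such that, for every integer $\Lambda\ge2$, there is a relay system with the following properties.*

*(a) Its table is defined on a set of numbers (3) that includes $0$. The list of each closed number is nonempty and has sum zero.*

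*(b) There are distinct integers $\langle q\rangle$ for the states, and $\langle a\rangle$ for the symbols and for an extra symbol $\#$. A configuration with state $q$ is represented by the following* standard position. *Register 1 is to move, the last $m$ emissions are $0,\dots,0,\langle q\rangle+\langle\#\rangle$, and register $i$ holds $\langle\#\rangle$ followed by the numbers of the symbols of stack $i$. A bounded positive number of turns leads to the standard position of the next configuration.*

*(c) In computations from standard positions the entries are uniformly bounded, and so is the number of times any one entry is burdened.*

*Proof.* Keep a guard $\#$ on top of each stack, and carry out a step of the machine in two phases.

- For $i=1,\dots,p$: pop the guard of stack $i$, pop the next symbol, and write a guard.
- For $i=1,\dots,p$: pop the guard of stack $i$, and write the new word with a guard on top.

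Insert *passes*, which leave a stack unchanged, so that successive operations concern the stacks in cyclic order. At most one stack lacks its guard at any time, and that stack never passes.

Describe this program by *instructions* $(q,a)$. The program state $q$ lies in a finite set containing $Q$, and determines the stack and the kind of operation. The symbol $a$ is the one just popped, or $\#$ if the preceding operation was not a pop. The instruction determines the next program state $q'$ and the word to be written, if any. Machine steps begin at the instructions $(q,\#)$ with $q\in Q$.

Give the program states and symbols distinct exponents $i(\cdot)\in\{2,\dots,n-1\}$, and put $\langle a\rangle=\Lambda^{i(a)}$. If $q$ writes, put $\langle q\rangle=\Lambda^{i(q)}+1$ and $s_q=-\Lambda$. Otherwise put $\langle q\rangle=\Lambda^{i(q)}$ and $s_q=1-\Lambda$.

A *filler* is a list of copies of $1$ and $1-\Lambda$. Every integer is the sum of some filler, so we may define the table as follows.

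| Number heard | List |
|---|---|
| $0$ | empty |
| $1$, $\ 1-\Lambda$, $\ -\Lambda$, or $\langle q\rangle+\langle a\rangle+s_q$ | $(0)$ |
| $\langle q\rangle+\langle a\rangle$, a pop | $(s_q,\text{filler})$, with sum $-\langle q'\rangle$ |
| $\langle q\rangle+\langle a\rangle$, a pass ($j=0$) or a write of $a_1\cdots a_j$ | $(s_q,\text{filler},\langle q'\rangle+\langle\#\rangle,\langle a_1\rangle,\dots,\langle a_j\rangle)$, with sum $0$ |

The numbers on the left are distinct and have the form (3), and (a) holds.

Suppose that the last $m$ emissions are $0,\dots,0,\langle q\rangle+\langle a\rangle$. The register to move emits $s_q$. Each of the other registers hears either $\langle q\rangle+\langle a\rangle+s_q$ or $s_q$, emits $0$, and keeps its content.

The first register now hears $0$ and emits its next entry. As long as that entry belongs to the filler, the others again answer $0$. After the filler comes $\langle q'\rangle+\langle\#\rangle$ in the case of a pass or write. In the case of a pop it is, by (2), the old top entry plus $\langle q'\rangle$. So the operation is performed and the next instruction is handed on, preceded by $m$ zeros. This proves (b), and shows that the entries are bounded.

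An entry burdened on hearing $0$ or a pop instruction is removed during the same instruction. The remaining numbers that are not closed are the pass instructions and $-\Lambda$. The latter is heard only while another register is writing. In both cases the burdened entry is a guard, and every guard is replaced in each step of the machine. This proves (c). ∎

## 4 PROOF OF RESULT

Fix the machine, and with it $m$ and $n$. The remaining parameters are chosen in this order:

1. certain words, and constants $e,c,C$, which depend only on $m$ and $n$;
2. a large base $b$, which determines $\Lambda$ and the relay table;
3. a small number $u$, the reciprocal of an odd integer;
4. the length of the frames in Section 4.2, and then the weights.

The constants in $O(u)$ may depend on everything chosen in steps 1 and 2.

### 4.1 WORDS AND LEVELS

All words constructed below are concatenations of the *tokens* $01$ and $001$. Such words exist in every length $\ge2$. A symbol $1$ is called a *mark*. The *class* of position $t$ is $t\bmod m$. Given a number $\nu$, the *gain* of a word $w$ in a class is the sum of $w_t-\nu$ over the positions of that class. Its *total gain* is the sum over all classes.

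**Blocks.** Consider the two *cells*

$$X^0=001\;001\;U\;01\;001\;U',\qquad X^1=01\;01\;01\;U\;001\;01\;U'.$$

Choose $U$ with $6+|U|\equiv0\pmod m$. Choose $U'$ so that the common length $\lambda$ of the cells satisfies $\lambda\equiv1\pmod m$ and $\ell:=m\lambda$ is even.

Outside $U$ and $U'$, the marks of $X^0$ lie in classes $3,6,2,5$, and those of $X^1$ in classes $2,4,6,3,5$. So $X^1$ has one extra mark, in class 4.

Let $X^0$ have $\kappa$ marks. In a concatenation of $m$ cells, the offsets of the cells run through all classes. Hence for every set $I$ of classes there is a *block* $B_I$ of length $\ell$, with $\kappa+1$ marks in each class of $I$ and $\kappa$ in each other class. Put

$$\nu_0=\frac{\kappa+1/2}{\lambda},\qquad \nu=\nu_0-\frac{u}{2\lambda},\qquad e=\frac12-\nu_0,\qquad c=\frac15\min(e,\,3\nu_0-1).$$

Since $\kappa\ge\lambda/3$ and $\kappa+1\le\lambda/2$, we have $1/3<\nu_0<1/2$. Thus $0<5c\le e<1/6$.

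The block $B_I$ gains $(1+u)/2$ in the classes of $I$ and $(-1+u)/2$ in the others. Write $L=B_\emptyset$, and let $R$ be the block for the set of all classes. These two words have the same gain in every class, and so will a third word $T$ defined below. We call $L,R,T$ *letters*. Given an initial *height*, the heights along a word of letters are obtained by adding the gains of the letters.

**Lemma 4.1** *Any two heights in $u\mathbb Z$ are joined by a* steering word *over $\{L,R\}$, whose heights stay within distance 1 of the interval between them. It can be lengthened by any multiple of $1/u$ letters.*

*Proof.* Append $R$ when below the target, and $L$ otherwise. Write $1/u=2i+1$, and measure heights from the target in units of $u$. The steps are $i+1$ and $-i$, so the height enters $[-i,i]$. There the rule is rotation by $-i$ modulo $2i+1$, which is a single cycle. ∎

**Descent and ascent.** In this paragraph and the next, gains are computed at $u=0$. We need two words.

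- A word $P_1$, of length divisible by $2m$. Its gain in class 0 is at most $-5c$ up to each position of that class, and at most $-\lambda-1$ over the whole word. For $m=1$, take a high even power of $001$. For $m\ge2$, build a long word token by token, avoiding marks in class 0, and pad it at the end. This is possible because two consecutive positions are never both in class 0.
- A word $S_1$, of length $\equiv1\pmod{2m}$. Its gain in class 1 is at least $2e$ over each nonempty final stretch, and at least $\lambda+1$ over the whole word. Take a high power of $01$ if $m=1$, or of a word of length $m$ if $m\ge2$, and pad it at the front. In the second case all positions of class 1 after the padding are marks.

Let $\alpha$ be a large integer, to be fixed in Lemma 4.2. The word $B_{\{1\}}R$ gains 1 in class 1 and 0 in the other classes. Put

$$S=(B_{\{1\}}R)^{\alpha'}S_1,$$

with $\alpha'$ chosen so that the total gain of $P_1L^{2\alpha}S$ lies in $[-1,1]$. Next choose $S_2$ so that $SP_1S_2$ has length divisible by $\ell$ and equal gains in all classes. To do so, first pad to a multiple of $\ell$. The gains then differ by integers, and blocks $B_I$ equalize them. Finally put

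$$S'=P_1\,L^{4|SP_1S_2|}\,S_2\,R^{\alpha''},\qquad T=SS'.$$

Before the last factor, the common gain of $T$ is a negative multiple of $1/2$. We choose $\alpha''$ to make it zero. This forces $|T|/\ell$ to be even.

Return now to $u>0$. The gain of $T$ lies in $u\mathbb Z$ and is $O(u)$. Let $\delta=-1/2+O(u)$ be the gain of $TL$. Put

$$P=P_1L^{2\alpha}P_2,$$

where $P_2$ is a steering word, with gain in $[-2,2]$, chosen so that

$$e_*:=(\text{total gain of }PS)-m\delta=e+O(u).$$

The length of $P$ is even and divisible by $m$. The length of $S$ is odd and $\equiv1\pmod m$.

**Segments and runs.** Let $\theta=Mu$, where the integer $M\in[1,b^\ell]$ will be chosen later. Let $s$ be an integer within the bound of Lemma 3.2(c). A *segment of value $s$* is a word of letters $ZTL$, with gain $s\theta$, that has the following property. When heights are normalized so that the last $T$ begins at height 0, all heights lie in $[-n-4,4]$, and every other $T$ begins at height at most $-1/2$.

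The *run* of this segment is the word $PZS$. Its last position is called a *stop*. In a concatenation $w$ of runs, define the *level* by

$$\operatorname{lev}(t)=w_t-\nu+\operatorname{lev}(t-m),$$

where $\operatorname{lev}(t-m)$ is replaced by 0 if $t-m$ is a stop. This defines the levels in any run that is preceded by a stop and $m-1$ further runs. We always assume such a history.

**Lemma 4.2** *There are $\alpha$ and $C$, depending only on $m$ and $n$, such that the following hold for all small $u$.*

*(a) The level at a stop is $e_*+\theta r$, where $r$ is the sum of the values of the last $m$ segments, including the current one. The levels with which a run begins depend only on the preceding $m-1$ values.*

*(b) All other levels lie in $[-C,-4c]$.*

*(c) Suppose that letters $T$ in $Z$ are also allowed to begin at height $-e-jc+O(u)$, with $j\in\{1,2,3\}$. The only change is that the level at the end of the factor $S$ of such a letter is $-jc+O(u)$.*

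*Proof.* Number the classes from the beginning of each run. Runs have length $\equiv1\pmod m$. A class that is reset at a stop is therefore numbered $0,-1,\dots,-(m-1)\equiv1$ in the next $m$ runs, and is reset again at the end of the last of them.

During that time it collects the total gain of $PS$, and a gain $s\theta-\delta$ from each factor $Z$. This proves the first claim of (a). The same count, over fewer runs, proves the second.

For the lower bound in (b), note that a level is a sum of at most $m$ partial gains of runs. Each of these is bounded below in terms of $m$, $n$ and $\alpha$.

For the upper bound we omit terms $O(u)$, and $O(1)$ denotes a bound independent of $\alpha$. Call a level *low* if it is at most $-\alpha+O(1)$. We fix $\alpha$ so large that all low levels below are less than $-\lambda-1$.

*The word $P$ and the letters $L,R$.* Over a whole run, each class other than class 1 gains $-\alpha+O(1)$. So every class other than class 0 starts the run low, and stays low throughout $P$. Class 0 starts at zero. Its levels are at most $-5c$ in $P_1$ and at most $-1$ in $L^{2\alpha}$, after which it is low as well. Heights are bounded above by an absolute constant. Hence all classes are low in $P_2$, between the letters of $Z$, and inside its letters $L$ and $R$.

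*An occurrence of $S$,* either final or inside a $T$. Let it begin at height $h\le0$. Classes other than class 1 stay low. By (a), class 1 ends at level $e+h$. By the choice of $S_1$, its earlier levels in $S_1$ are at most $e+h-2e\le-5c$, and it enters $S_1$ at a level of at most $e-\lambda-1$. The blocks before $S_1$ have positive gain in class 1, so its levels there are at most $e-1$. If $h\le-1/2$, the last level $e+h$ is below $-1/3<-5c$. If $h=-e-jc$, it equals $-jc$.

*An occurrence of $S'$.* Class 1 enters with a negative level and plays the role of class 0 of $P_1$. The other classes enter low. So the levels in $P_1$ are at most $-5c$, and all classes leave $P_1$ at or below $-\lambda-1$. The following power of $L$ keeps them at or below $-1$, and is long enough to keep them there throughout $S_2$. The final power of $R$ raises the levels only to their values at the beginning of $T$, which are low.

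Taking $u$ small absorbs the omitted terms. ∎

### 4.2 THE TABLE AS A NUMBER

Put $\Delta=2n\ell+|T|$, which is even, and $\Lambda=b^\Delta$. Take the relay system of Lemma 3.2 for this $\Lambda$. We represent the content of a register by an infinite concatenation of segments whose values are its entries.

**Lemma 4.3** *For small $u$ one can choose $M$, and words of letters $\Phi(r)$ of one common length, called* frames, *so that the following hold for every $r$ in the table.*

*(a) If $W$ represents $(a_1,a_2,\dots)$, then $\Phi(r)W$ represents (2). Of the segments of $W$, only the first can be lengthened, and this does not happen if $r$ is closed.*

*(b) $\operatorname{val}(P\Phi(r))=K_0+Kr$, with rational constants $K_0$ and $K$.*

*(c) The number $J=|P\Phi(r)|-|S'L|$ is odd, $J\ge7$, and $f:=K/\theta$ satisfies*

$$\tfrac12\,b^{-J/2-3/4}\le|f|\le4\,b^{-J/2-3/4}.$$

*Proof.* Let $\beta_i$ be the digits of $r$ in (3), with $\beta_i=0$ for $i$ outside $[0,n-1]$. Put $T_0=T$, and $T_o=(LR)^{|T|/2\ell}$ for $o\ne0$. A bar exchanges $L$ and $R$.

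Let $r^*$ be a number in the table, with digits $\beta_i^*$. A *test for $r^*$* is the concatenation, for $o=-(n-1),\dots,n-1$, of the *rows*

$$Y_0\cdots Y_{n-1}\;T_o\;\bar Y_0\cdots\bar Y_{n-1},\qquad Y_i=\begin{cases}R&\text{if }\beta_{i-o}=\beta_i^*,\\ L&\text{otherwise.}\end{cases}$$

The *closing test* is the concatenation, for $o=-(n-1),\dots,0$, of the rows

$$(LR)^{n-1}\;Y\;T_o\;\bar Y,$$

where $Y=R$ if $\beta_{-o}=1$ and $Y=L$ otherwise. The *dummy test* is the closing test with $T_0$ replaced by $T_1$.

Each row has length $\Delta$. Its gain is $O(u)$ and does not depend on $r$. Say that a test for $r^*$ *succeeds* if $r=r^*$, and that the closing test succeeds if $r$ is closed. On success, the letter $T$ is followed by $L$. On failure, $T$ begins lower by at least 1, because the gains of $R$ and $L$ differ by 1.

The frame starts at height $\delta$ and has four parts.

1. The first $j$ letters produced by the rule of Lemma 4.1 with target $\delta$.
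2. The dummy test.
3. For each $r^*$ in the table, and each partial sum $s_1+\dots+s_i$ of its list in order, a test for $r^*$. The test is preceded by a steering word such that, on success, its $T$ begins at height $(s_1+\dots+s_i)\theta$. The last partial sum is omitted if $r^*$ is closed.
4. A steering word and the closing test, such that on success its $T$ begins at height 0.

The steering words do not depend on $r$. The frame ends at height $\delta$, and all its heights lie in $[-n-3,3]$.

*Proof of (a).* Cut $\Phi(r)W$ after the factor $TL$ of each successful test. The pieces cut off have gains $s_1\theta,s_2\theta,\dots$, as prescribed by the list of $r$. If $r$ is closed, the last cut is at the end of the frame, by Lemma 3.2(a). Otherwise the rest of the frame, whose gain is $-\theta\sum_i s_i$, joins the first segment of $W$.

Normalizing the heights in a piece shifts the heights of the frame by $O(u)$, and does not change the normalized heights in $W$. Failed tests have their $T$ at height at most $-1+O(u)$. So every piece is a segment.

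*Proof of (b).* The frame makes sense for every digit vector, and different digits control disjoint sets of letters. Changing $\beta_i$ from 0 to 1 makes the same replacements as changing $\beta_0$, but $i$ rows earlier. If $K$ is the change in value caused by $\beta_0$, the change caused by $\beta_i$ is therefore $(-b)^{i\Delta}K=\Lambda^iK$. Now use (3).

*Proof of (c).* A word of letters with length $i\ell$ has gain $\equiv-i(1-u)/2\pmod1$. The frame has gain zero, so its length is a multiple of $\ell/u$. By Lemma 4.1, the last steering word can extend it to any larger multiple. Without this extension, parts 2–4 have a length bounded independently of $j$ and of $M\le b^\ell$. We may thus fix a very large multiple $|\Phi|$ of $\ell/u$ in advance, and remain free to choose any such $M$ and any $j\le2|\Phi|/(3\ell)$. This fixes $J$, which is odd because $|S'|$ is odd.

The number $K$ is a sum of distinct powers of $b$ with coefficients $\pm1$. Its leading term $\pm b^{-d}$ comes from the dummy test, so $d=d_0+j\ell$ with $d_0$ independent of $j$, $M$ and $|\Phi|$. Also $\frac12b^{-d}\le|K|\le2b^{-d}$.

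Choose $j$ so that

$$\mu:=b^{J/2+3/4-d}/u\in[1,b^\ell).$$

This choice is allowed, since $j\ell/|\Phi|\to1/2$ as $|\Phi|\to\infty$. Take $M=\lfloor\mu\rfloor$. Then $1\le\mu/M<2$, and the bounds on $|f|=|K|/(Mu)$ follow. ∎

### 4.3 THE NET

Define the rational numbers

$$g=\frac{(-b)^{-J}}{f},\qquad \varepsilon=\frac{f(1-g)}{f-g},\qquad \rho=\frac{1-f}{1-g}.$$

They satisfy

$$\varepsilon\rho=\varepsilon-f,\qquad(1-\varepsilon-g)\rho=1-\varepsilon. \tag{4}$$

By Lemma 4.3(c), $f$ and $g$ have opposite signs, both are $O(b^{-2})$, and $\frac14b^{-3/2}\le|f/g|\le16\,b^{-3/2}$. Hence, for large $b$,

$$\tfrac18\,b^{-3/2}\le\varepsilon\le32\,b^{-3/2},\qquad\rho=1+O(b^{-2}). \tag{5}$$

In estimates in terms of $b$, the implied constants depend only on $C$. Define $x_0$ by

$$x_0+f(e_*-1)+fg\,\bigl(1+\operatorname{val}(S'L)-x_0\bigr)=K_0. \tag{6}$$

A word made of tokens begins with 0, so its value is $O(b^{-2})$. This applies to $K_0=\operatorname{val}(P\Phi(0))$, and hence $x_0=O(b^{-2})$.

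The state variables are $x,y_1,\dots,y_m,z$. Introduce the following affine functions of the state:

$$\hat x=-b(x-z),\qquad \hat y_i=y_{i+1}\ \ (i<m),\qquad \hat y_m=y_1+z-\nu,\qquad \hat v=\hat x-x_0+\rho\hat y_1.$$

The update is

$$\begin{aligned}
x^+&=\hat x-\varepsilon\max(\hat v,0),\\
y_1^+&=\hat y_1-(1-\varepsilon-g)\max(\hat v,0),\\
y_i^+&=\hat y_i\qquad(2\le i\le m),\\
z^+&=\sigma\bigl((1-\varepsilon)(\hat x-x_0)-\varepsilon\hat y_1-z\bigr).
\end{aligned} \tag{7}$$

**Lemma 4.4** *On any bounded set, (7) is the update of a net with $p+1$ processors, written in other rational affine coordinates. If $\hat v>0$ and $0<z^+<1$, then*

$$x^+-z^+=x_0+f\hat y_1,\qquad y_1^++z^+=g(\hat x-x_0). \tag{8}$$

*Proof.* Replace $x,y_1$ by

$$v=x-x_0+\rho y_1,\qquad v'=(1-\varepsilon-g)x-\varepsilon y_1.$$

By (4), this change of variables has determinant $-1$, and

$$v^+=\min(\hat v,0),\qquad (v')^+=(1-\varepsilon-g)\hat x-\varepsilon\hat y_1.$$

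For a large integer $B$, take as processors

$$1+\frac vB,\qquad \frac12+\frac{v'}B,\qquad \frac12+\frac{y_i}B\ \ (2\le i\le m),\qquad z.$$

There are $m+2=p+1$ of them. The first is updated to $\sigma(1+\hat v/B)$. The update of $z$ already has the required form. The others have affine updates with values in $[0,1]$, where $\sigma$ is the identity.

For (8), put $\xi=\hat x-x_0$, so that $z^+=(1-\varepsilon)\xi-\varepsilon\hat y_1$. By (4),

$$x^+=x_0+\xi-\varepsilon\xi-(\varepsilon-f)\hat y_1=x_0+z^++f\hat y_1,$$

$$y_1^+=\hat y_1-(1-\varepsilon-g)\xi-(1-\varepsilon)\hat y_1=g\xi-z^+.\qquad∎$$

### 4.4 CORRECTNESS OF THE SIMULATION

Consider a turn of the relay system in which the active register hears $r$ and is represented by $W$. By Lemma 4.3(a),

$$P\,\Phi(r)\,W=(PZS)\,(S'L)\,W'.$$

Here $ZTL$ is a segment whose value is the number emitted, and $W'$ represents the new content of the register. We show that the net reads the run $PZS$, one symbol per step, and then begins the next turn.

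For the word $W$ of an idle register, write

$$\xi(W)=1+\operatorname{val}(S'LW)-x_0.$$

During a run, class $i$ stores the register that comes $i$ places after the active one, for $1\le i\le m$. We claim that the following holds just before position $t$ is read.

- $\hat x=w_t+\operatorname{val}(w')$, where $w'$ is the part of $P\Phi(r)W$ after position $t$.
- $\hat y_i=\operatorname{lev}(t+i-1)-w_{t+i-1}+g\,\xi(\widetilde W)$, where $\widetilde W$ is the word stored in the class of $t+i-1$.
- $z=0$ if the preceding symbol was 0, and $1/2<z\le1$ if it was a mark.

The difference $\operatorname{lev}(t+i-1)-w_{t+i-1}$ is determined by the positions before $t$.

Assume the claim at $t$. By (5) and Lemma 4.2,

$$\hat v=\operatorname{lev}(t)+O(1/b). \tag{9}$$

So, for large $b$, we have $\hat v>0$ exactly at a stop. For the argument of $\sigma$ in (7) there are three cases.

1. *Position $t$ begins a token.* Then $z>1/2$, and the argument is at most $-1/2+O(1/b)$. So $z^+=0$.
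2. *Position $t$ is the second 0 of $001$.* Then $z=0$ and $\hat x=-1/b+O(b^{-2})$. The argument is $-1/b+O(b^{-3/2})$, so $z^+=0$.
3. *Position $t$ is a mark.* Then $z=0$, $\hat x=1+O(b^{-2})$, and $\hat y_1=\operatorname{lev}(t)-1+O(b^{-2})$. The argument is
$$1-\varepsilon\operatorname{lev}(t)+O(b^{-2}).$$
By (5), this gives $z^+=1$ if $\operatorname{lev}(t)\le-c/2$. At a stop it gives $1/2<z^+\le1-\varepsilon c$.

We fix $b$ large enough for these conclusions, and so that the error in (9) is below $c/8$. This choice depends only on $c$ and $C$, as the order of the parameters requires.

Away from stops we thus have $x^+=\hat x$, $y^+=\hat y$ and $z^+=w_t$. The claim at $t+1$ follows from the definitions of $\operatorname{val}$ and $\operatorname{lev}$.

At a stop, (8) applies. Since $\hat x-x_0=\xi(W')$, we get

$$y_1^++z^+=g\,\xi(W').$$

So the level of this class is reset to zero, and the class now stores $W'$. Before the stop it stored the word $\widetilde W$ of the next register. By Lemma 4.2(a),

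$$\hat y_1=e_*+\theta r'-1+g\,\xi(\widetilde W),$$

where $r'$ is the number that the next register hears. Using (6), $f\theta=K$ and $fg=(-b)^{-J}$, we obtain

$$x^+-z^+=K_0+Kr'+(-b)^{-|P\Phi(r')|}\operatorname{val}(\widetilde W)=\operatorname{val}\bigl(P\,\Phi(r')\,\widetilde W\bigr).$$

This is the claim at the beginning of the next run. All variables stay uniformly bounded, and $v\le0$ after every step. By Lemma 4.4, the computation is that of a net.

*Proof of Theorem 2.* For each symbol $a$, including $\#$, let $\operatorname{code}(a)$ be a segment of value $\langle a\rangle$ consisting of a steering word followed by $TL$.

To a standard position with state $q$, represented by words $W_1,\dots,W_p$, we associate the state of the net just after the first symbol of the run has been read. There $z=0$, and $x,y$ are the values $\hat x,\hat y$ of the claim. The levels are determined by $q$, by Lemma 4.2(a). Taking $W_i=\operatorname{code}(\#\omega_i)$ gives a state of the form (1).

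Consider all tuples $(q,W_1,\dots,W_p)$ reached at standard positions from these initial states. A new segment is at most one frame long. A segment grows only when its entry is burdened, and then by at most one frame. By Lemma 3.2(c), only finitely many different segments occur. In particular, the runs have bounded length.

Let $\mathcal Y$ be the closure of this set of tuples, in the product topology on sequences of segments. It is compact. One machine step inspects and changes only a bounded number of leading segments. So it maps $\mathcal Y$ continuously into itself, and its duration is locally constant. Reading off the values of the segments maps $\mathcal Y$ continuously onto $\Omega$, and this map commutes with the step.

The map from $\mathcal Y$ to states of the net is continuous, and it remains to see that it is injective. The coordinate $x$ determines the binary word $P\Phi(r)W_1$. Hence it determines $W_1$ and, by Lemma 4.3(b), also $r$ and $q$. The $y_i$ then determine the other words.

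No segment is a proper prefix of another. Otherwise the same position, with the same history, would have a positive level by Lemma 4.2(a) and a negative level by Lemma 4.2(b). So each word splits into segments in only one way, and their gains determine their values.

The map is therefore a homeomorphism onto its image, which we take as $\mathcal X$. ∎

### 4.5 INPUTS AND OUTPUTS

We now prove Theorem 1. Replace the Turing Machine by a machine with $p=2k$ stacks that behaves as follows.

- It starts with the pairs $(a_i,1-a_i)$ on its first stack, for $\omega=a_1a_2\cdots$, and with blanks elsewhere.
- It decodes the pairs and computes $\phi(\omega)$.
- It announces the output bits from last to first, visiting a state $q_1$ for each 0 and a state $q_2$ for each 1.
- It visits a state $q_3$ once, and then idles in another state.

When $\phi(\omega)$ is defined, this takes $O(T_{\mathcal M}(\omega)+|\omega|+1)$ steps.

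In the frames, insert after the dummy test a test for $\langle q_i\rangle+\langle\#\rangle$, for each $i=1,2,3$. Steer so that on success its $T$ begins within $u$ of height $-e-(4-i)c$. A successful test of this kind lies in the first segment of its frame, so it is read exactly once, in the same turn.

By Lemma 4.2(c), it produces a single mark of level $-(4-i)c+O(u)$, which we call *signal $i$*. The analysis of Section 4.4 covers such marks. Let $\mathbf x^+=\sigma(\mathbf A\mathbf x+\mathbf c)$ be the resulting net, which has $2k+1$ processors.

**Input.** The codes of the two pairs have the same even length, say $l$. Put $\gamma=b^{-l}$. The state (1) for input $\omega$ has the form

$$\mathbf x_*+\iota_0\mathbf w_0+\iota_1\mathbf w_1,\qquad \iota_a=\frac12\sum_{i:\,a_i=a}\gamma^{i-1},$$

with fixed rational vectors $\mathbf x_*,\mathbf w_0,\mathbf w_1$. Add the three processors

$$\iota_0^+=\sigma\bigl(\gamma\iota_0+\tfrac12(V-D)+V-1\bigr),\qquad \iota_1^+=\sigma\bigl(\gamma\iota_1+\tfrac12D+V-1\bigr),\qquad \chi^+=\sigma(1-V).$$

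For a large integer $B_1$, change the main equation to

$$\mathbf x^+=\sigma\bigl(\mathbf A\mathbf x+\chi\mathbf c+(1-\chi)\mathbf x_*+\iota_0\mathbf w_0+\iota_1\mathbf w_1-B_1V\mathbf 1\bigr).$$

While $V=1$, the vector $\mathbf x$ stays at zero and $\iota_0,\iota_1$ accumulate the required sums. The first step with $V=0$ loads the state (1), clears $\iota_0$ and $\iota_1$, and sets $\chi=1$. From then on the simulation runs unchanged.

**Output.** For $j=1,2,3$, consider the affine function

$$A_j=\frac4c\Bigl(v+\bigl(\tfrac92-j\bigr)c\Bigr)-B_2(1-z).$$

At signal $i$ we have $z=1$, and (9) gives $A_j\ge1$ if $j\le i$ and $A_j\le0$ if $j>i$. At every other position that is not a stop, (9) and Lemma 4.2(b) give $A_j\le0$. At stops, and while $\mathbf x=0$, we have $1-z\ge\varepsilon c$, so $A_j\le0$ for large $B_2$.

Add eight processors. With the abbreviations $o=o_1+o_2$ and $\zeta=o+4o_3-2H-G$, and with $B_3$ large, their updates are

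$$\begin{aligned}
\eta_1^+&=\sigma(A_1), & \eta_2^+&=\sigma(A_2),\\
\eta_3^+&=\sigma(A_3+B_3\eta_3), & o_1^+&=\sigma(o-\eta_1),\\
o_2^+&=\sigma\bigl(\tfrac14o+\eta_1+\tfrac12\eta_2-\eta_3-\tfrac34\bigr), & o_3^+&=\sigma(\zeta+\eta_3-1),\\
H^+&=\sigma(4\zeta+4\eta_3-6), & G^+&=\sigma(4\zeta+4\eta_3-4).
\end{aligned}$$

Before signal 3 we have $\eta_3=o_3=H=G=0$. The number $o$ is held constant, except that signals 1 and 2 replace it by $(o+1)/4$ and $(o+3)/4$ respectively. If $\phi(\omega)=b_1b_2\cdots$, then $o$ ends at $\sum_i(2b_i+1)4^{-i}$.

Signal 3 sets $\eta_3=1$ permanently. At the first step with $\eta_3=1$ we have $\zeta=o$, and $o$ is then cleared for good. While $\eta_3=1$, the value $G^+$ indicates whether $\zeta\ne0$, the value $H^+$ is the leading bit encoded in $\zeta$, and the next value of $\zeta$ is $4\zeta-2H^+-G^+$.

So the bits of $\phi(\omega)$ appear consecutively, and afterwards $H=G=0$. If $\phi(\omega)$ is undefined, no signal occurs and both outputs stay at zero.

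There are $(2k+1)+3+8=2k+12$ processors. The time bound follows from the bounded delay. ∎

## 5 THE SIZE OF THE NETWORK

Let the *shift machine* have one state and two binary stacks, and move the top symbol of the second stack onto the first at each step. Its configurations are the sequences $(\omega_j)_{j\in\mathbb Z}$, and its step is the two-sided shift.

**Theorem 3** *No net with at most two processors, even with real weights, simulates the shift machine with bounded delay. Hence three is the least number of processors that suffices for all two-stack machines.*

*Proof.* We may assume that there are exactly two processors. Suppose that $\mathcal F,\mathcal X,\tau,\pi,\mathcal G$ are as in Definition 3.1, and write $\omega_j(\mathbf x)$ for the coordinates of $\pi(\mathbf x)$.

Lift the uniform Bernoulli measure on $\{0,1\}^{\mathbb Z}$ to $\mathcal X$, and take a weak limit point of the averages of its images under the powers of $\mathcal G$. This gives a $\mathcal G$-invariant probability measure $\mu$ under which the $\omega_j$ are independent fair bits.

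The *type* of a state records, for each processor, whether the argument of $\sigma$ is below 0, in $[0,1]$, or above 1. The *itinerary* of a state is the sequence of types along its $\mathcal F$-orbit. A *fiber* is the set of points of the unit square with a given itinerary.

*Every fiber is null.* A fiber is convex, and each $\mathcal F^t$ is affine on it, with values in the unit square. These maps therefore have a common Lipschitz constant on the fiber. The functions $\tau$ and $\omega_0$ are locally constant on the compact set $\mathcal X$. It follows that sufficiently close points of $\mathcal X$ in the fiber have the same delays and the same sequence $(\omega_j)_{j\ge0}$. Only finitely many such sequences occur in the fiber, so it has measure zero.

*The measure lives on countably many line segments.* Let $\mathcal S$ be the union of the images of the four sides of the square under all finite compositions of the nine affine pieces of $\mathcal F$. This is a countable union of line segments, possibly degenerate, and $\mathcal F(\mathcal S)\subseteq\mathcal S$.

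The points whose orbit never saturates form one fiber. Every other orbit reaches a side of the square. So the sets $\mathcal G^{-j}(\mathcal S\cap\mathcal X)$ increase to a set of full measure. By invariance, $\mu(\mathcal S\cap\mathcal X)=1$.

Enumerate the segments, and let $\iota(\mathbf x)$ be the index of the first one containing $\mathbf x$. The fibers cut each segment into intervals. Only countably many of these contain more than one point, and each of those is null. Thus, outside a null set, $\mathbf x$ is determined by its itinerary and $\iota(\mathbf x)$.

*Entropy.* Let $a_0(\mathbf x)$ record $\omega_0(\mathbf x)$, $\tau(\mathbf x)$, and the first $\tau(\mathbf x)$ types. Put $a_j=a_0\circ\mathcal G^j$. This is a stationary process with finitely many values. Let $h$ be its entropy rate in bits. By the chain rule and the standard formula $h=\mathrm H(a_0\mid a_1,a_2,\dots)$ (see [11, Chapter 4]),

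$$\mathrm H(a_0,\dots,a_{j-1}\mid a_j,a_{j+1},\dots)=jh.$$

Also $\mathrm H(a_0,\dots,a_{j-1})=jh+o(j)$. So the mutual information between $(a_0,\dots,a_{j-1})$ and $(a_j,a_{j+1},\dots)$ is $o(j)$.

On the other hand, $(a_j,a_{j+1},\dots)$ and $\iota(\mathcal G^j\mathbf x)$ almost surely determine $\mathcal G^j\mathbf x$. Since the shift is invertible, they determine $\omega_0,\dots,\omega_{j-1}$. Conditioning on $\min(\iota(\mathcal G^j\mathbf x),i)$ gives, for every $i\ge1$,

$$\mathrm H(\omega_0,\dots,\omega_{j-1}\mid a_j,a_{j+1},\dots)\le\log_2 i+j\,\mu(\iota\ge i).$$

The left side is therefore $o(j)$. But $\omega_0,\dots,\omega_{j-1}$ have entropy $j$ and are recorded in $a_0,\dots,a_{j-1}$. So the same mutual information is at least $j-o(j)$, a contradiction. ∎

## 6 THE UNIVERSAL NET

There is a fixed two-stack machine that simulates every one-tape Turing Machine with a constant slowdown depending on the simulated machine. It keeps the description of that machine next to the simulated head.

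Theorem 2 turns this machine into a single net of three processors, specified by twelve rational numbers. Program and data are supplied through the initial state (1), which is rational for finite data. With the signals of Section 4.5, the simulated machine halts if and only if the orbit enters the half-space $A_3\ge1$. This gives the undecidability statement of Section 1.2.

Theorem 1 turns the same machine into a net of 14 processors. It starts from the zero state and computes a universal partial recursive function under the input and output conventions of [8].
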